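\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{Optimal fire allocation for every time horizon in a NCW-type model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we solve the fire allocation problem for the Lanchester model of NCW-type in which $n$ supply agents support one Red force through linear attrition functions. In earlier work, the Blue force always attacks the entity with the largest ``threatening rate''. This rule is optimal during the first stage, but it can lose a battle that could be won. We prove that for every time horizon, finite or infinite, one of at most $n+1$ explicit allocations maximizes the number of Blue troops among all measurable allocations. For battles that Blue can win, we determine when a single allocation is optimal at all times. For each $n$, we also find the exact worst-case factor, always below $\sqrt2$, by which the rule increases the number of troops needed to win. For any continuous non-decreasing attrition function, we show that Blue never needs to return from the Red force to its agents. For several Red forces with separate agents and linear attrition functions, we reduce the maximization of survivors to a finite list of allocations. In that model the sharp factor is $2$, and deciding whether Blue can win is NP-hard.
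\end{abstract}

\section{Introduction}

The description of a battle by differential equations goes back to the work of Lanchester \cite{Lan} in 1916. In 1962, Deitchman \cite{Dei} adapted it to guerrilla warfare. Once a force has several possible targets, it must decide how to divide its fire. Taylor \cite{Tay} approached this question by optimal control in 1974, and Taylor and Brown \cite{TB} examined how the answer depends on the objective. In 2014, Lin and MacKay \cite{Mac} solved the linear model of one force against many, where the targets should be eliminated one at a time in the order of an index.

In Network Centric Warfare (NCW) \cite{Alb}, the strength of a force depends on units that do not fight themselves, and the equations become non-linear. Kim, Moon and Shin \cite{Kim} considered a Red force with one such unit. Nguyen, Vu, Ta, Bui and Hy \cite{Ngu} allowed $n$ supply agents. They assigned a threatening rate to each Red entity and proposed that Blue attack, at every stage, the entity with the largest rate. We call this \emph{the rule}. It was later carried over to several supplied Red forces \cite{Ngu2}, and to a supplied force accompanied by an independent one \cite{Vu}.

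These works aim to make the number of Blue troops maximal at every instant. However, the proofs in \cite{Ngu,Ngu2,Vu} compare only constant allocations during the first stage, a restriction stated explicitly in \cite{Vu}. Repeating the first-stage decision need not be optimal, because it ignores the state in which Red is left. We shall see that it fails for two of the three data sets of \cite{Ngu}. To our knowledge, the problem for the whole battle has not been solved, even for one agent.

In this work we admit all measurable allocations and all time horizons. Our results are as follows.
\begin{itemize}
\item For the model of \cite{Ngu} and each horizon, it is optimal to eliminate the $k$ most threatening agents, for a suitable $k$, and then to attack the Red force. The largest optimal $k$ among those not exceeding the rule's choice is non-increasing in the horizon, as long as Blue can survive. If Blue can win, an explicit test decides whether some allocation is optimal at all times (Theorem \ref{main}).
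\item In the same model, the rule needs at most $\sqrt{\kappa_n}$ times as many troops to win as the best allocation, where $\kappa_0=1$ and $\kappa_n=1+\kappa_{n-1}^2/4$. This is sharp for every $n$ (Theorem \ref{price}).
\item For one Red force with any continuous non-decreasing attrition function, additive or not, all fire at the agents may be taken to precede all fire at the Red force (Theorem \ref{nonlinear}).
\item For $m$ Red forces with separate agents and linear attrition functions, a setting that contains the models of \cite{Ngu2,Vu}, the problem reduces to $m$ real parameters for every horizon, and to a finite list for the final number of survivors. The sharp factor for the rule is $2$, and deciding victory is NP-hard when $m$ is part of the input (Theorem \ref{many}).
\end{itemize}

We take the threatening rates and the substitution $X=\int B\,dt$ from \cite{Ngu}. Theorem \ref{many} also uses ideas from scheduling, which are credited where they appear.

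The next section sets up the model and proves the theorems. It is followed by three numerical experiments and a conclusion.

\section{Main Results}
\subsection{The Model}

A Blue force fights a Red force that has $n$ supply agents. Our notation is:
\begin{itemize}
\item $B,R,A^i$: the numbers of troops of Blue, of Red and of agent $i$, with positive initial values $B_0,R_0,A^i_0$;
\item $r_R,r_i>0$: the attrition rates of $B$ against $R$ and $A^i$;
\item $F(A^1,\dots,A^n)$: the attrition rate of $R$ against $B$, positive at the start;
\item $p_0,p_1,\dots,p_n$: the proportions of Blue's fire directed at $R,A^1,\dots,A^n$.
\end{itemize}
The battle is governed by
\begin{equation}\label{model}
\frac{dB}{dt}=-FR,\qquad \frac{dR}{dt}=-p_0r_RB,\qquad \frac{dA^i}{dt}=-p_ir_iB .
\end{equation}
Unless stated otherwise, $F$ has the linear form of \cite{Ngu}:
\begin{equation}\label{linear}
F=\sum_{i=1}^n\Big(\alpha_d^i+(\alpha_c^i-\alpha_d^i)\frac{A^i}{A^i_0}\Big),\qquad 0\le\alpha_d^i\le\alpha_c^i .
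\end{equation}
An \emph{allocation} $P$ consists of measurable functions $p_i(t)\ge0$ with sum $1$ that direct no fire at an eliminated entity. The battle stops when $B=0$ or $R=0$, and $B$ is constant afterwards. For a horizon $T\in(0,\infty]$ we maximize $B(T;P)$, where $B(\infty;P)$ denotes the limit. Blue \emph{wins} if $B(\infty;P)>0$.

We call $X(t)=\int_0^tB$ the \emph{effort} spent by time $t$. Eliminating $R$ and $A^i$ takes the efforts
\[
\ell_0=R_0/r_R,\qquad \ell_i=A_0^i/r_i .
\]
Put $\Lambda=\ell_0+\dots+\ell_n$. While $B>0$, the function $X$ is strictly increasing, so the effort $u_i=\int p_iB\,dt$ spent on entity $i$ is a function of $x=X(t)$. We continue these functions arbitrarily beyond the end of the battle, so that they are non-decreasing maps $u_i:[0,\Lambda]\to[0,\ell_i]$ with $\sum_iu_i(x)=x$. Conversely, any such maps are $1$-Lipschitz and are realized by $p_i(t)=u_i'(X(t))$. We identify allocations with these maps.

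The \emph{profile} $g(x)$ of an allocation is the value of $FR$ after effort $x$, with $g=0$ beyond $\Lambda$. It is continuous and non-increasing. Let $y(x)=2\int_0^xg$. Since $B'=-g(X)$ and $X'=B$, as long as $B(t)>0$ we have
\begin{equation}\label{clock}
B(t)^2=B_0^2-y(X(t)),\qquad t=\int_0^{X(t)}\frac{dx}{\sqrt{B_0^2-y(x)}} .
\end{equation}
We call $L=y(\Lambda)$ the \emph{loss}. Then $B(\infty)=\sqrt{(B_0^2-L)_+}$, so Blue wins exactly when $B_0>\sqrt L$.

\subsection{Optimal fire allocation for every horizon}

The threatening rate of agent $i$ is
\[
b_i=\frac{r_i(\alpha_c^i-\alpha_d^i)R_0}{A_0^i}.
\]
Number the agents so that $b_1\ge\dots\ge b_n$, and put $b_{n+1}=0$. After the first $k$ agents are eliminated, the threatening rate of the Red force is
\[
\theta_k=r_R\Big(\sum_{i\le k}\alpha_d^i+\sum_{i>k}\alpha_c^i\Big).
\]
Let $P_k$ be the allocation that eliminates $A^1,\dots,A^k,R$, one at a time and in this order. The rule, with ties resolved in favor of attacking $R$, is $P_\gamma$, where
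\[
\gamma=\min\{k\ge0:\ b_{k+1}\le\theta_k\}.
\]
For $0\le k\le\gamma$, put
\begin{equation}\label{Lk}
L_k=\ell_0^2\Big(\theta_k+\sum_{i=1}^k\frac{\theta_{i-1}^2-\theta_i^2}{b_i}\Big),\qquad L^*=\min_{0\le k\le\gamma}L_k .
\end{equation}

\begin{theorem}\label{main}
Consider the model \eqref{model}--\eqref{linear}.
\begin{enumerate}
\item[(a)] For every $T\in(0,\infty]$, the maximum of $B(T;P)$ over all allocations is attained by one of $P_0,\dots,P_\gamma$. The loss of $P_k$ is $L_k$, so the maximal number of survivors is $\sqrt{(B_0^2-L^*)_+}$.
\item[(b)] Let $k(T)$ be the largest $k\le\gamma$ for which $P_k$ attains this maximum. Then $k(T)=\gamma$ during the first stage of $P_\gamma$, and $k(T)$ is non-increasing on the set of horizons at which the maximum is positive.
\item[(c)] If $L_\gamma=L^*$, then $P_\gamma$ is optimal for all $T$ simultaneously. If $L_\gamma>L^*$ and $B_0^2>L^*$, then no allocation is optimal for all $T$ simultaneously.
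\end{enumerate}
\end{theorem}

\begin{proof}
The proof has six steps.

\medskip\noindent
\textbf{Step 1.} \emph{Let $P,\tilde P$ have profiles $g,\tilde g$, and let $\xi=\min\{X(T),\Lambda\}$ under $P$. If
\begin{equation}\label{tail}
\int_x^\xi\tilde g\le\int_x^\xi g\qquad\text{for all }x\in[0,\xi],
\end{equation}
then $B(T;\tilde P)\ge B(T;P)$. In particular, if $\tilde g\le g$, this holds for all $T$.}

We may assume $\beta=B(T;P)>0$, so that $\beta^2=B_0^2-y(\xi)$. If the loss of $\tilde P$ is at most $y(\xi)$, the claim is clear. By \eqref{tail}, this covers the case $\xi=\Lambda$. Otherwise $T<\infty$, $\xi=X(T)$, and there is $\tilde\xi\ge\xi$ with $2\int_0^{\tilde\xi}\tilde g=y(\xi)$. Since $\tilde g$ is non-increasing,
\[
\int_{\tilde\xi-v}^{\tilde\xi}\tilde g\le\int_{\xi-v}^{\xi}\tilde g\le\int_{\xi-v}^{\xi}g\qquad(0\le v\le\xi).
\]
By \eqref{clock}, under $\tilde P$ Blue has $\beta$ troops at the time
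\[
\int_0^{\tilde\xi}\Big(\beta^2+2\int_{\tilde\xi-v}^{\tilde\xi}\tilde g\Big)^{-1/2}dv
\ \ge\ \int_0^{\xi}\Big(\beta^2+2\int_{\xi-v}^{\xi}g\Big)^{-1/2}dv=T .
\]
As $B$ is non-increasing, the claim follows. This step does not use \eqref{linear}.

\medskip
Put $s_k=\ell_1+\dots+\ell_k$, and let $\Theta$ be the piecewise linear interpolation of $\Theta(s_k)=\theta_k$. Its slope on $[s_{k-1},s_k]$ is $-b_k/\ell_0$, so it is convex and non-increasing. Let $P(\sigma)$ spend the effort $\sigma$ on $A^1,A^2,\dots$ in this order, and then eliminate $R$. Thus $P_k=P(s_k)$, and $P(\sigma)$ has the profile
\begin{equation}\label{gsigma}
g_\sigma(x)=\begin{cases}\ell_0\Theta(x),&x\le\sigma,\\ \Theta(\sigma)(\ell_0+\sigma-x)_+,&x\ge\sigma.\end{cases}
\end{equation}

\noindent
\textbf{Step 2.} \emph{For every profile $g$ there is $\sigma\in[0,s_\gamma]$ with $g_\sigma\le g$.}

Write $s(x)=u_1(x)+\dots+u_n(x)$ and $\rho(x)=\ell_0-u_0(x)$, so that $x=s+\ell_0-\rho$. A given effort $s$ lowers $F$ most when it is spent on the agents in the order of their rates. Hence $g\ge\Theta(s)\rho$.

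We record an implication that uses only that $\Theta$ is non-increasing. If $\bar x\le x$ correspond to the values $(\bar s,\bar\rho)$ and $(s,\rho)$, then
\begin{equation}\label{cut}
\bar\rho\big(\Theta(\bar s)-\Theta(s)\big)\le\Theta(\bar s)(s-\bar s)
\quad\Longrightarrow\quad
\Theta(s)\rho\ge\Theta(\bar s)(\ell_0+\bar s-x).
\end{equation}
Indeed, $\Theta(s)\rho=\Theta(s)\bar\rho-\Theta(s)(\bar\rho-\rho)\ge\Theta(\bar s)\big(\bar\rho-(s-\bar s)-(\bar\rho-\rho)\big)$.

Let $-d$ be the right derivative of $\Theta$, with $d(s_n)=0$. The inequality
\[
d(s(x))\rho(x)\le\Theta(s(x))
\]
holds when $s(x)=s_\gamma$. Both sides are right-continuous, so there is a least $x^*$ at which it holds, and $\sigma=s(x^*)\le s_\gamma$.

For $x\ge x^*$, convexity gives the hypothesis of \eqref{cut} with $\bar x=x^*$. Since also $g\ge0$, we get $g(x)\ge g_\sigma(x)$.

For $x<x^*$, write $s=s(x)$, $\rho=\rho(x)$, and consider
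\[
h(v)=\Theta(s+v)(\rho+v),\qquad 0\le v\le v_1=\min\{\sigma-s,\ \ell_0-\rho\}.
\]
If $v<v_1$, then $s+v=s(\bar x)$ for some $\bar x\in[x,x^*)$. Therefore
\[
d(s+v)(\rho+v)\ge d(s(\bar x))\rho(\bar x)>\Theta(s+v),
\]
and the right derivative of $h$ is negative. It follows that $g(x)\ge h(0)\ge h(v_1)=g_\sigma(x)$.

\medskip\noindent
\textbf{Step 3.} \emph{A change of variable.}

For $P(\sigma)$, define $G_\sigma$ by $G_\sigma(y(x))=g_\sigma(x)^2$, and put $G_\sigma=0$ beyond the loss. Wherever $G_\sigma>0$, apart from breakpoints, $dG_\sigma/dy=g_\sigma'(x)$. Thus, for $s_{k-1}<\sigma\le s_k$, the function $G_\sigma$ is piecewise linear with successive slopes
\[
-b_1,\ \dots,\ -b_k,\ -\Theta(\sigma),\ 0 .
\]
For $\sigma=0$ the slopes are $-\theta_0,0$. The value of $G_\sigma$ is $\ell_0^2\theta_i^2$ when agent $i$ has just been eliminated. Adding the lengths of the linear pieces shows that $P_k$ has loss $L_k$.

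For $0<Y<B_0^2$, the first time at which $B^2=B_0^2-Y$ is, by \eqref{clock},
\[
t_\sigma(Y)=\int_0^Y\frac{dy}{2\sqrt{B_0^2-y}\,\sqrt{G_\sigma(y)}} .
\]
It is infinite exactly when $Y$ exceeds the loss. For finite $T$,
\begin{equation}\label{hit}
B(T;P(\sigma))>\sqrt{B_0^2-Y}\iff t_\sigma(Y)>T .
\end{equation}

\noindent
\textbf{Step 4.} \emph{If $1\le k\le\gamma$, $s_{k-1}\le\sigma\le s_k$ and $Y\notin\{L_{k-1},L_k\}$, then}
\begin{equation}\label{quasi}
t_\sigma(Y)\le\max\{t_{s_{k-1}}(Y),\,t_{s_k}(Y)\}.
\end{equation}

These allocations agree up to $\bar y=y(s_{k-1})$, so we may assume $Y>\bar y$. We replace $\sigma$ by the parameter $a=\Theta(\sigma)/b_k$. It ranges over $[a_-,a_+]$, where $a_-=\theta_k/b_k\ge0$ and $a_+=\theta_{k-1}/b_k<1$. Substitute
\[
y=\bar y+\ell_0^2b_k(a_+^2-\lambda),
\]
and let $\mu<a_+^2$ be the value of $\lambda$ at $y=Y$. Then $G_\sigma=\ell_0^2b_k^2\,\Gamma(a,\lambda)$ for $\lambda\le a_+^2$, where
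\[
\Gamma(a,\lambda)=\begin{cases}\lambda,&\lambda\ge a^2,\\ a(\lambda+a-a^2)_+,&\lambda\le a^2.\end{cases}
\]
Up to an additive constant independent of $a$, the time $t_\sigma(Y)$ equals
\[
J(a)=\int_\mu^{a_+^2}\varphi(\lambda)\,\Gamma(a,\lambda)^{-1/2}\,d\lambda ,
\]
where $\varphi$ is positive, continuous, decreasing and independent of $a$.

The loss corresponds to $\lambda=a^2-a$. If $\mu<a^2-a$ at one of the endpoints $a_\pm$, the right side of \eqref{quasi} is infinite. Equality at an endpoint has been excluded. By convexity of $a^2-a$, we may therefore assume $\mu>a^2-a$ on all of $[a_-,a_+]$. Then $\Gamma$ is positive and continuous on $[a_-,a_+]\times[\mu,a_+^2]$, so $J$ is continuous. Moreover, $J$ is constant on the set where $a^2\le\mu$, which is empty or an interval starting at $a_-$. It remains to exclude a local maximum at an interior point with $a^2>\mu$.

Near such a point, put
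\[
c=2a-1,\qquad z=1-a+\lambda/a\in(0,1]\qquad(\mu\le\lambda\le a^2).
\]
Then $\Gamma=a^2z$, $\partial_a\Gamma=a(z-c)$ and $\partial_az=-(z+c)/a$. Hence
\[
J'(a)=\frac{N(a)}{2a^2},\qquad N(a)=\int_\mu^{a^2}\varphi(\lambda)\,\frac{c-z}{z^{3/2}}\,d\lambda .
\]
We differentiate again, using $z=1$ at $\lambda=a^2$ and $(c-z)(c+z)=2z(c-z)+(c-z)^2$:
\begin{equation}\label{Nprime}
\begin{aligned}
N'(a)={}&-4a(1-a)\varphi(a^2)+\int_\mu^{a^2}\Big(2+\frac{z+c}{a}\Big)\frac{\varphi(\lambda)}{z^{3/2}}\,d\lambda\\
&+\frac3aN(a)+\frac3{2a}\int_\mu^{a^2}\varphi(\lambda)\frac{(c-z)^2}{z^{5/2}}\,d\lambda .
\end{aligned}
\end{equation}
Suppose $N(a)=0$. Since $z$ increases with $\lambda$, we must have $z<c$ at $\lambda=\mu$. Therefore $c>0$ and
\[
a^2-\mu>a(1-c)=2a(1-a).
\]
The first integrand in \eqref{Nprime} is at least $2\varphi(a^2)$, so the first integral exceeds $4a(1-a)\varphi(a^2)$. Thus $N'(a)>0$, and every critical point in this range is a strict local minimum. This proves \eqref{quasi}.

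Now let $T$ be finite. If $B(T;P(\sigma))$ exceeded both $B(T;P_{k-1})$ and $B(T;P_k)$, we could choose $Y\notin\{L_{k-1},L_k\}$ with $\sqrt{B_0^2-Y}$ strictly in between. Then \eqref{hit} would contradict \eqref{quasi}. Together with Steps 1 and 2, this proves (a) for finite $T$. Letting $T\to\infty$ completes the proof of (a).

\medskip\noindent
\textbf{Step 5.} \emph{Let $j<k\le\gamma$, and suppose that $B(T;P_j)>B(T;P_k)$ for a finite $T$. Then $T$ lies beyond the first stage of $P_k$, we have $L_j<L_k$, and $B(T';P_j)>B(T';P_k)$ for every $T'\in[T,\infty]$ with $B(T';P_k)>0$.}

Let $y_i=y(s_i)$ under $P_k$. The functions $G_{s_j}$ and $G_{s_k}$ agree up to $y_j$. Beyond this point $G_{s_j}=E_+$, where $E$ is affine with slope $-\theta_j<0$. On $[y_j,\infty)$ the function $G_{s_k}-E$ is convex, because $b_k>\theta_{k-1}\ge\theta_k$. It vanishes at $y_j$, has slope $\theta_j-b_{j+1}<0$ up to $y_{j+1}$, and tends to $+\infty$. So there is $y^*>y_{j+1}$ such that it is negative on $(y_j,y^*)$ and positive on $(y^*,\infty)$. Consequently
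\[
G_{s_k}\le G_{s_j}\ \text{ on }[0,y^*],\qquad G_{s_k}\ge G_{s_j}\ \text{ on }[y^*,\infty).
\]

Choose $Y$ with $B(T;P_k)<\sqrt{B_0^2-Y}<B(T;P_j)$. By \eqref{hit}, $t_{s_k}(Y)\le T<t_{s_j}(Y)$. This forces $y^*<Y\le L_k$. In particular $Y>y_1$, so the first stage is over. Also $E(L_k)<G_{s_k}(L_k)=0$, so $L_j<L_k$.

Finally, put $Y'=B_0^2-B(T';P_k)^2\in(Y,L_k]$. If $Y'=L_k$, the last assertion follows from $L_j<L_k$. If $Y'<L_k$, then $T'=t_{s_k}(Y')<t_{s_j}(Y')$, because the strict inequality holds at $Y$ and $G_{s_k}\ge G_{s_j}$ on $[Y,Y']$. We conclude by \eqref{hit}.

\medskip\noindent
\textbf{Step 6.} \emph{Proof of (b) and (c).}

Step 5 with $k=\gamma$, together with (a), gives the first assertions of (b) and (c). Step 5 with $j=k(T)$ and each $k>j$ gives the monotonicity in (b).

Suppose that $L_\gamma>L^*$, that $B_0^2>L^*$, and that some allocation is optimal for all $T$. By Steps 1 and 2, so is some $P(\sigma)$ with $\sigma\le s_\gamma$. This allocation wins and has loss $L^*$, so $s_{k-1}\le\sigma<s_k$ for some $1\le k\le\gamma$. At the time when the effort reaches $\sigma$, the allocations $P(\sigma)$ and $P_\gamma$ give the same values of $B>0$ and $B'$. The right second derivatives of $B$ are $\Theta(\sigma)B$ and $b_kB$, respectively, and $b_k>\theta_{k-1}\ge\Theta(\sigma)$. Hence $P_\gamma$ is strictly better just afterwards, a contradiction.
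\end{proof}

In a stage whose target has rate $b$, we have $B''=bB$. Each candidate $B(T;P_k)$ is therefore given explicitly by hyperbolic functions. Formula \eqref{Lk} also shows where the rule goes wrong:
\[
L_k-L_{k-1}=\ell_0^2(\theta_{k-1}-\theta_k)\Big(\frac{\theta_{k-1}+\theta_k}{b_k}-1\Big).
\]
Including agent $k$ lowers the loss exactly when $b_k>\theta_{k-1}+\theta_k$, whereas the rule includes it as soon as $b_k>\theta_{k-1}$. The next theorem gives the largest possible cost of this difference.

\begin{theorem}\label{price}
Let $\kappa_0=1$ and $\kappa_n=1+\kappa_{n-1}^2/4$, so that $\kappa_1=5/4$, $\kappa_2=89/64$ and $\kappa_n\uparrow2$. In the model \eqref{model}--\eqref{linear} with $n$ agents,
\[
L_\gamma\le\kappa_nL^*,
\]
and the constant is best possible for each $n$. Thus the rule raises the number of troops needed to win by a factor of at most $\sqrt{\kappa_n}<\sqrt2$.
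\end{theorem}

\begin{proof}
For $j\le\gamma$, let $W_j=\theta_\gamma+\sum_{i=j+1}^\gamma(\theta_{i-1}^2-\theta_i^2)/b_i$. We claim that $W_j\le\kappa_{\gamma-j}\theta_j$. This is clear for $j=\gamma$. If it holds for some $j\ge1$, put $q=\theta_j/\theta_{j-1}$. Since $b_j>\theta_{j-1}$,
\[
W_{j-1}\le\theta_{j-1}\big(1-q^2+\kappa_{\gamma-j}\,q\big)\le\theta_{j-1}\big(1+\kappa_{\gamma-j}^2/4\big),
\]
which proves the claim. With $y_j=L_j-\ell_0^2\theta_j\ge0$, we obtain $L_\gamma=y_j+\ell_0^2W_j\le\kappa_nL_j$ for all $j\le\gamma$.

For sharpness, note that any numbers $\ell_0>0$, $\theta_0>\dots>\theta_n>0$ and $b_1\ge\dots\ge b_n>0$ occur in the model. It suffices to take $r_R=r_i=1$ and
\[
R_0=\ell_0,\quad\alpha_d^i=\theta_n/n,\quad\alpha_c^i=\alpha_d^i+\theta_{i-1}-\theta_i,\quad A_0^i=\ell_0(\theta_{i-1}-\theta_i)/b_i .
\]
Choose $\theta_i=\theta_{i-1}\kappa_{n-i}/2$ and $b_i=(1+\varepsilon)\theta_{i-1}$. Then $\gamma=n$, and the inequalities in the induction become equalities as $\varepsilon\downarrow0$. Hence $L_\gamma/L_0\to\kappa_n$.
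\end{proof}

\subsection{Non-linear attrition functions}

We now drop assumption \eqref{linear}. This allows saturation, thresholds, and agents that complement or replace one another. The function $\Theta$ need no longer be convex, so the argument of Step 2 does not apply. We use the full strength of Step 1 instead.

\begin{theorem}\label{nonlinear}
In \eqref{model}, let $F\ge0$ be continuous and non-decreasing in each variable. For every allocation $P$ and every $T\in(0,\infty]$, there is an allocation $\tilde P$, depending on $T$, with $B(T;\tilde P)\ge B(T;P)$ and of the following form. It first fires only at the agents, taking $(A^1,\dots,A^n)$ along an initial part of the same path as $P$. It then fires only at $R$.
\end{theorem}

\begin{proof}
Define $s(x)$ and $\rho(x)$ as in Step 2, and $\xi$ as in Step 1. Under $P$, the efforts $u_1,\dots,u_n$ are non-decreasing $1$-Lipschitz functions of their sum $s$. Let $\Theta(s)$ now denote the corresponding value of $r_RF$. It is continuous and non-increasing, and $g=\Theta(s)\rho$. Following this path up to the effort $\sigma$ and then attacking $R$ gives the profile \eqref{gsigma}. It suffices to find $\sigma$ for which $\tilde g=g_\sigma$ satisfies \eqref{tail}.

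Call $\bar x\in[0,\xi]$ a \emph{stopping point} if
\[
g(x)\ge\Theta(s(\bar x))\big(\ell_0+s(\bar x)-x\big)\qquad\text{for all }x\in[\bar x,\xi].
\]
The stopping points form a closed set containing $\xi$. Let $x^*$ be the least one, and put $\sigma=s(x^*)$ and $\rho^*=\rho(x^*)$. Then $g\ge g_\sigma$ on $[x^*,\xi]$. With $I(s)=\int_s^\sigma\Theta$, we claim that
\begin{equation}\label{useful}
I(s(x))\le\rho(x)\big(\Theta(s(x))-\Theta(\sigma)\big)\qquad(0\le x\le x^*).
\end{equation}

Suppose this fails at $x_0$. The function $K(s)=\rho(x_0)\Theta(s)+\int_0^s\Theta$ is then smaller at $s(x_0)$ than at $\sigma$. So its minimum on $[s(x_0),\sigma]$ is attained at some $\bar s<\sigma$. Choose $\bar x\in[x_0,x^*)$ with $s(\bar x)=\bar s$. For $s\in[\bar s,\sigma]$,
\[
\rho(\bar x)\big(\Theta(\bar s)-\Theta(s)\big)\le\rho(x_0)\big(\Theta(\bar s)-\Theta(s)\big)\le\int_{\bar s}^s\Theta\le\Theta(\bar s)(s-\bar s).
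\]
By \eqref{cut}, $g(x)\ge\Theta(\bar s)(\ell_0+\bar s-x)$ on $[\bar x,x^*]$. This bound persists on $[x^*,\xi]$, because there $g(x)\ge g(x^*)-\Theta(\sigma)(x-x^*)$ and $\Theta(\sigma)\le\Theta(\bar s)$. So $\bar x<x^*$ is a stopping point. This contradiction proves \eqref{useful}.

Now put
\[
Q(s,\rho)=\rho I(s)+\tfrac12\Theta(\sigma)\big(\rho^2-(\rho^*)^2\big).
\]
Almost everywhere, $s'\ge0$, $\rho'\le0$ and $s'-\rho'=1$. By \eqref{useful}, almost everywhere on $[0,x^*]$,
\[
-\frac{d}{dx}Q(s(x),\rho(x))=\rho\,\Theta(s)\,s'+\big(I(s)+\Theta(\sigma)\rho\big)(-\rho')\le\rho\,\Theta(s)=g .
\]
Fix $x\le x^*$ and write $s=s(x)$, $\rho=\rho(x)$. Since $Q(\sigma,\rho^*)=0$, integration gives $\int_x^{x^*}g\ge Q(s,\rho)$.

For $0\le v\le v_1=\min\{\sigma-s,\ell_0-\rho\}$ we have
\[
\frac{d}{dv}Q(s+v,\rho+v)=I(s+v)-(\rho+v)\big(\Theta(s+v)-\Theta(\sigma)\big)\le0 .
\]
Here we applied \eqref{useful} at a point $\bar x\in[x,x^*]$ with $s(\bar x)=s+v$, where $\rho(\bar x)\le\rho+v$. Finally, $(s+v_1,\rho+v_1)$ equals $(x,\ell_0)$ if $x\le\sigma$, and $(\sigma,\ell_0+\sigma-x)$ otherwise. In both cases, \eqref{gsigma} gives $Q(s+v_1,\rho+v_1)=\int_x^{x^*}g_\sigma$. Hence $\int_x^{x^*}g\ge\int_x^{x^*}g_\sigma$, and \eqref{tail} follows.
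\end{proof}

For one agent with any such attrition function, only the number $\sigma$ remains to be chosen, whatever the horizon. In particular, the least loss is the minimum of $2\ell_0\int_0^\sigma\Theta+\ell_0^2\Theta(\sigma)$ over $\sigma\in[0,\ell_1]$.

\subsection{Several Red forces}

Consider $m$ groups, each consisting of a Red force $R^j$ and its own $n_j\ge0$ agents. Blue divides its fire among all entities as in \eqref{model}, and
\begin{equation}\label{manymodel}
\frac{dB}{dt}=-\sum_{j=1}^mF_jR^j .
\end{equation}
Here $F_j$ has the form \eqref{linear} in the agents of group $j$, and is a positive constant if $n_j=0$. The battle stops when $B$ or all the $R^j$ vanish. The model of \cite{Ngu2} has $n_j=1$ for all $j$, and that of \cite{Vu} has $(n_1,n_2)=(1,0)$. The profile is now the value of $\sum_jF_jR^j$, and \eqref{clock} and Step 1 remain valid. We mark the quantities of group $j$ by the index $j$.

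Let $\sigma=(\sigma_1,\dots,\sigma_m)$ with $0\le\sigma_j\le s^j_{\gamma_j}$. Each stage $e$ of the single-group allocation $P(\sigma_j)$ has an effort $\ell_e$ and a rate $b_e$. The rate is $b_i^j$ for agent $i$ and $\Theta_j(\sigma_j)$ for $R^j$, so the rates are non-increasing within each group. Let $P(\sigma)$ carry out the stages of all groups in non-increasing order of rate, keeping the order within each group. The rule, which in a tie prefers $R^j$ to its own agents, corresponds to $\sigma_j=s^j_{\gamma_j}$ for all $j$.

\begin{theorem}\label{many}
Consider the model \eqref{manymodel}.
\begin{enumerate}
\item[(a)] For every allocation $P$ there is $\sigma$ such that $B(T;P(\sigma))\ge B(T;P)$ for all $T$.
\item[(b)] The loss of $P(\sigma)$ is the following sum over ordered pairs of stages:
\begin{equation}\label{quad}
\sum_{e,f}\ell_e\ell_f\min\{b_e,b_f\}=\int_0^\infty H(\lambda)^2\,d\lambda,\qquad H(\lambda)=\sum_{e:\,b_e>\lambda}\ell_e .
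\end{equation}
The least loss over all allocations is attained at one of the $\prod_j(\gamma_j+1)$ vectors with $\sigma_j\in\{s^j_0,\dots,s^j_{\gamma_j}\}$.
\item[(c)] The loss of the rule is at most $4$ times the least loss. No smaller constant holds for all $m$ and $n_j$.
\item[(d)] For rational data, with $m$ part of the input, it is NP-hard to decide whether Blue can win, even if all $n_j=1$.
\end{enumerate}
\end{theorem}

Ordering fixed stages by rate is the principle of Smith \cite{Smi} and of Lin and MacKay \cite{Mac}, and integrals like \eqref{quad} are used in scheduling \cite{Col}. The upper bound in (c) adapts the histogram argument of Feige, Lov\'asz and Tetali \cite{FLT}; see also \cite{SG}. The reduction in (d) resembles the classical one for scheduling on two machines \cite{BCS}.

\begin{proof}
(a) Let $x_j(x)$ be the effort that $P$ spends on group $j$. The efforts within this group, as functions of $x_j$, form a single-group allocation. Step 2 gives numbers $\sigma_j$ with
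\[
g(x)\ge\sum_jg^j_{\sigma_j}(x_j(x))=g(0)-\sum_eb_ez_e
\]
for some $0\le z_e\le\ell_e$ with $\sum_ez_e\le x$. Under these constraints, the right side is smallest when the stages of largest rate are filled first. That smallest value is the profile of $P(\sigma)$ at $x$. Now apply Step 1.

(b) The profile of $P(\sigma)$ is the sum over $e$ of $b_e$ times the effort remaining in stage $e$. So the loss is
\[
\sum_eb_e\Big(\ell_e^2+2\ell_e\sum_{f\text{ before }e}\ell_f\Big),
\]
which equals both sides of \eqref{quad}.

Fix all coordinates but one. Dropping the group index, write this coordinate as $s_{k-1}+v$, with $0\le v\le\ell_k$ and $k\le\gamma$. The corresponding Red force has rate $\theta(v)=\theta_{k-1}-b_kv/\ell_0<b_k$. The terms of \eqref{quad} that depend on $v$ are
\[
b_kv^2+(2\ell_0v+\ell_0^2)\theta(v)+2\sum_f\ell_f\big(v\min\{b_k,b_f\}+\ell_0\min\{\theta(v),b_f\}\big),
\]
where $f$ runs over all stages except those of this agent and this Red force. The first two terms form a quadratic with leading coefficient $-b_k$, and the sum over $f$ is concave. So the minimum is attained at $v=0$ or $v=\ell_k$. We treat the coordinates in turn and use (a).

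(c) Regard $\Phi=\sum_jF_jR^j$ as a function of the vector $u$ of efforts. The current threatening rate of an entity is $-\partial\Phi/\partial u_e\ge0$. It is independent of $u_e$ and non-increasing in the other coordinates. Let $u(x)$ and $g(x)$ belong to the rule. Throughout each stage, $b(x)=-g'(x)$ is then the largest rate of a remaining entity, and it is positive while $g>0$.

Let $\tilde u$ and $\tilde g$ belong to any other allocation. With the maximum taken coordinatewise,
\[
\tilde g(z)\ge\Phi\big(\max\{u(x),\tilde u(z)\}\big)\ge g(x)-b(x)z .
\]
So the set where $\tilde g>g(x)/2$ has length at least $g(x)/(2b(x))$. Substituting $\eta=g(x)/2$, we obtain
\[
\int_0^\infty\tilde g\ \ge\int_0^{g(0)/2}\big|\{\tilde g>\eta\}\big|\,d\eta\ \ge\int_{\{g>0\}}\frac{g(x)}{2b(x)}\cdot\frac{b(x)}2\,dx=\frac14\int_0^\infty g .
\]

For sharpness, fix $q\in(0,1)$ and $\varepsilon>0$, and index the groups by $j=0,\dots,m-1$. As in the proof of Theorem \ref{price}, we may prescribe
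\[
n_j=m-j,\qquad\ell_0^j=q^{-j},\qquad\theta_i^j=q^{2(i+j)},\qquad b_i^j=(1+\varepsilon)\theta_{i-1}^j .
\]
Each agent of group $j$ then requires the effort $q^{-j}(1-q^2)/(1+\varepsilon)$. Consider the intervals $(q^{2h+2},q^{2h})$ for $0\le h<m$.

For $\sigma=0$, we have $H\le q^{-h}/(1-q)$ on the $h$th interval, $H\le q^{-m}/(1-q)$ on $(0,q^{2m})$, and $H=0$ beyond $1$. The loss is thus at most $\big(m(1-q^2)+1\big)/(1-q)^2$.

The rule attacks every agent, so on the $h$th interval it has
\[
H\ge\frac{1-q^2}{1+\varepsilon}\,q^{-h}\sum_{i=0}^h(i+1)q^i .
\]
The last sum tends to $(1-q)^{-2}$ as $h\to\infty$. As $m\to\infty$, the lower limit of the ratio of the two losses is therefore at least $(1+q)^2/(1+\varepsilon)^2$. This is arbitrarily close to $4$.

(d) It is NP-complete to decide whether positive integers $w_1,\dots,w_m$ with sum $W$ have a subset with sum $W/2$ \cite{Kar}. Give group $j$ the data
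\[
R_0=3w_j,\qquad A_0=w_j,\qquad r_R=r_1=1,\qquad(\alpha_d,\alpha_c)=(1,2),
\]
so that $b_1=3$, $\theta_0=2$ and $\theta_1=1$. For a candidate in (b), let $z$ be the sum of the $w_j$ over the groups whose agent is eliminated. By \eqref{quad}, the loss is
\[
(3W+z)^2+(3W-2z)^2+z^2=\tfrac{33}2W^2+6\big(z-\tfrac W2\big)^2 .
\]
If $z\ne W/2$, the last term is at least $3/2$. Let $B_0$ be the least positive multiple of $1/(10W)$ whose square exceeds $33W^2/2$. Then $B_0^2<33W^2/2+1$. Hence Blue can win exactly when the required subset exists.
\end{proof}

\section{Numerical illustrations}

We illustrate Theorem \ref{main} with three battles, each with two agents. The first two use data from \cite{Ngu}, with the agents renumbered so that $b_1\ge b_2$.

\subsection{Experiment 1: The optimal allocation changes with the horizon}

The second experiment of \cite{Ngu} has $B_0=160$, $R_0=120$, $A_0^1=20$, $A_0^2=30$ and the following rates.
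\begin{center}
\begin{tabular}{|c|c|c|}\hline
$(\alpha_d^1,\alpha_c^1)$&$(\alpha_d^2,\alpha_c^2)$&$(r_R,r_1,r_2)$\\\hline
$(0.1,\,0.3)$&$(0.15,\,0.4)$&$(0.5,\,0.4,\,0.15)$\\\hline
\end{tabular}
\end{center}
Here $(b_1,b_2)=(0.48,0.15)$ and $(\theta_0,\theta_1,\theta_2)=(0.35,0.25,0.125)$, so the rule is $P_1$. Formula \eqref{Lk} gives $L_0=20160<L_1=21600$. Solving $B''=bB$ stage by stage gives the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$T$&$0.5$&$1$&$1.5$&$2$&$\infty$\\\hline
$B(T;P_0)$&$124.4$&$99.8$&$84.0$&$75.7$&$73.8$\\\hline
$B(T;P_1)$&$126.5$&$102.8$&$85.5$&$73.7$&$63.2$\\\hline
\end{tabular}
\end{center}
The rule is optimal up to $T\approx1.75$, and the direct attack $P_0$ is optimal for longer horizons. No allocation is optimal at all times.

\subsection{Experiment 2: The rule loses a battle that can be won}

The third experiment of \cite{Ngu} changes $r_2$ to $0.3$ and $B_0$ to $200$. Now $b_2=0.3$, the rule is $P_2$, and
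\[
(L_0,L_1,L_2)=(20160,\ 21600,\ 23400).
\]
The rule leaves $128.8$ troops, while the optimum $P_0$ leaves $140.9$. If $B_0$ is lowered to $150$, then $L_0<B_0^2<L_2$. Blue is annihilated under the rule, but wins with $48.4$ troops under $P_0$.

\subsection{Experiment 3: One allocation is optimal at all times}

Take $R_0=100$, $A_0^1=10$, $A_0^2=20$ and the following rates.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$(\alpha_d^1,\alpha_c^1)$&$(\alpha_d^2,\alpha_c^2)$&$(r_R,r_1,r_2)$\\\hline
$(0.05,\,0.25)$&$(0.05,\,0.75)$&$(1,\,0.8,\,0.4)$\\\hline
\end{tabular}
\end{center}
Then $(b_1,b_2)=(1.6,1.4)$, $(\theta_0,\theta_1,\theta_2)=(1,0.8,0.1)$ and
\[
(L_0,L_1,L_2)=(10000,\ 10250,\ 7750).
\]
By Theorem \ref{main}(c), $P_2$ is optimal at all times, for every $B_0$. Since $L_1>L_0$, this example also shows that one cannot stop at the first agent whose elimination raises the loss.

\section{Conclusion}

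For one Red force with linear attrition functions, we have found an optimal fire allocation for every horizon. The threatening rates give the right order in which to attack the agents. The moment at which to turn to the Red force depends on the horizon, and may come earlier than the rule prescribes. Following the rule can raise the number of troops needed to win by a factor approaching $\sqrt2$ against one Red force, and $2$ against several.

Two questions remain. For non-linear attrition functions with several agents, Theorem \ref{nonlinear} does not determine the order of attack on the agents. For several Red forces and a finite horizon, Theorem \ref{many} leaves $m$ real parameters to be optimized.

\end{document}
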